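\documentclass[12pt,notitlepage]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Price of Unknown Capture Probabilities\\ in Search and Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the search and pursuit game of Alpern and Lee, each of $n$ locations has a search time and a capture probability $p_i$, and the predator has limited time. We repeat this game $T$ times with a predator who does not know the $p_i$ and a prey who knows them and sees all past play. We give a rule that uses only the number of times the prey has been found at each location, and not even the outcomes of the pursuits. For all search times, all $p_i$ and all $T$, its expected number of captures is at most $(1+\frac14\log T)\sum p_i$ below what a fully informed predator can guarantee. If the $p_i$ are bounded away from zero, using the outcomes gives a coefficient of $\log T$ of at most $\frac14+\frac12\sum(\sqrt{q_i}-q_i)$, where $q_i=1-p_i$. When the prey's optimal strategy is unique and uses every location, and the relevant probabilities are not extreme, both coefficients are locally best possible up to an additive constant independent of $n$. By contrast, if two locations can be searched together, an uninformed prey must lose order $\sqrt T$ in the worst case.
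\end{abstract}

\section{Introduction}

A predator must first find its prey and then catch it. Gal and Casas (2014) put both tasks into one game. A hider picks one of $n$ locations and a searcher inspects some of them. If the hider is found at location $i$, it is captured with probability $p_i$. Alpern and Lee (2018) removed two restrictions of this model, one at a time. They first gave each location its own search time. They then asked how the players should act when the capture probabilities have to be learned, and answered this for two locations and two rounds.

Here we remove both restrictions together, for any number of locations and periods. A predator hunts in the same territory for $T$ periods without knowing the vector $p$. Its prey may know $p$ exactly and may exploit its mistakes. A predator who knew $p$ could guarantee $TV(p)$ expected captures, where $V(p)$ is the value of the single period game. We ask how many of these captures are lost through ignorance.

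The answer has three parts. The first is that the searcher never needs to estimate a capture probability. He need only count where he finds the hider. If he has one look per period, he should inspect each location with probability roughly proportional to the square root of its count. The general form of this rule loses at most
\[
\Big(1+\frac14\log T\Big)\sum_i p_i
\]
captures, for all search times and for all $p$ and $T$ at once (Theorem \ref{rule}). The bound holds even when the single period game is degenerate or has no known closed form solution. It extends to hunts that resume after an escape.

The second part finds the price of ignorance up to a bounded error in the coefficient of $\log T$. That coefficient is
\[
\frac14\sum_i p_i\qquad\text{or}\qquad \Gamma(p)=\frac12\sum_i\big(\sqrt{q_i}-q_i\big),\quad q_i=1-p_i,
\]
according as the searcher ignores or uses the outcomes of his pursuits. The upper bound involving $\Gamma$ needs a known positive lower bound on the $p_i$ (Theorem \ref{upper}). The lower bounds hold in every neighborhood of a vector $p$ at which the optimal hiding distribution is unique and uses all locations. Their error does not grow with $n$ if the capture and optimal inspection probabilities are not extreme (Theorem \ref{lower}). For the Gal--Casas game with at most $n/2$ looks and $p\in[\frac12,1]^n$, the worst case coefficients are $n/4+O(1)$ and $n/8+O(1)$. So with many locations, everything that can be learned from captures and escapes only halves the loss.

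The third part shows that the prey has no such rule. If some two locations can be searched together, an uninformed hider loses order $\sqrt T$ in the worst case, and order $T$ if it ignores the outcomes (Proposition \ref{prey}).

The learning game of Alpern and Lee is a single hunt in which both players share a prior. Ours is a sequence of hunts with no prior, and we do not claim to solve theirs.

\section{Literature Review}

Gal and Casas (2014) solved the single period game with equal search times. Gal, Alpern and Casas (2015) let the hunt continue after an escape. For general search times, Hellerstein, Lidbetter and Pirutinsky (2019) gave an approximation scheme, and Alpern and Lee (2018) solved two special families. All these results take $p$ as known. The learning game is studied further by Alpern, Gal, Lee and Casas (2019).

Repeated games with one informed player go back to Aumann and Maschler (1995). They used the approachability theorem of Blackwell (1956) to protect the uninformed player in all states at once, without observing payoffs. Our first theorem is a guarantee of this kind. With finitely many states and observed actions, Zamir (1972) showed that the error in total payoff has order $\sqrt T$ in some games and order $\log T$ in others.

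In the learning literature our loss is called Nash regret. O'Donoghue, Lattimore and Osband (2021) bounded it by $\sqrt T$, up to logarithms, in unknown matrix games. Maiti, Jamieson and Ratliff (2023) showed that the upper confidence bound algorithm loses at least order $\sqrt T$ on the matrix $\mathrm{diag}(2/3,1/3)$, which is a search and pursuit game. They obtained polylogarithmic regret from observed payoffs in $2\times2$ games, and Zhang (2026) did so in all finite matrix games. These results cover more matrices than ours. However, the polylogarithmic bounds have constants that depend on the unknown matrix, and they require the learner to see both the payoff and the opponent's action. Our searcher sees the hider only when he finds it, and our first bound is uniform in $p$ and uses no payoffs.

We borrow three techniques. Borsos, Krause and Levy (2018) minimized sums $\sum a_i/x_i$ over the simplex to choose sampling probabilities adaptively, which leads to a square root formula. Section 5 uses mirror descent with accumulated curvature, in the spirit of Hazan, Agarwal and Kale (2007). Section 6 uses the van Trees inequality, for which see Gill and Levit (1995).

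\section{Repeated Game with General Search Times}

\subsection{The single period game}

There are $n\ge2$ locations. Location $i$ has search time $t_i\le k$ and capture probability $p_i\in(0,1]$. The searcher may inspect any set $A$ with $\sum_{i\in A}t_i\le k$. Let $X$ be the convex hull of the indicator vectors of these sets. A point $x\in X$ lists the probabilities with which some mixed strategy inspects the locations, and to \emph{play $x$} means to use such a strategy. The value is
\[
V(p)=\max_{x\in X}\min_i p_ix_i .
\]
It is nondecreasing and homogeneous of degree one in $p$, and $V(p)\ge\min_ip_i/n$. Subsets of feasible sets are feasible, so lowering coordinates toward zero keeps a point in $X$. Hence $X$ contains the point $x^*=x^*(p)$ given by
\[
x_i^*=V(p)/p_i .
\]
For the same reason $X=\{x\ge0: f\cdot x\le1\text{ for all }f\in\mathcal F\}$, where $\mathcal F$ is a minimal finite set of nonnegative vectors. Therefore
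\begin{equation}\label{facets}
\frac1{V(p)}=\max_{f\in\mathcal F}\sum_i\frac{f_i}{p_i}.
\end{equation}
By linear programming duality, the optimal hiding distributions are the mixtures of the vectors $(f_ix_i^*)_i$ with $f$ attaining this maximum.

\begin{definition}
A vector $p\in(0,1)^n$ is \emph{regular} if exactly one $f$ attains the maximum in (\ref{facets}) and all its entries are positive. It is \emph{critical} if more than one $f$ attains the maximum.
\end{definition}

In the Gal--Casas game $t_i=1$, the number $k<n$ is an integer, and $V(p)=\min(\min_ip_i,\,k/\sum_i1/p_i)$. There $p$ is regular when the second term is strictly smaller.

\subsection{The loss from ignorance}

The game is played for $T$ periods with the same $p$. A capture scores one and play goes on, so the hider may be thought of as a prey population. The hider knows $p$ and the whole past. The searcher knows $X$ and his own past choices, and he learns whether and where he has found the hider. We call him \emph{blind} if he uses nothing more, and \emph{aware} if he may also use the outcomes of his pursuits. The \emph{loss} of a search strategy $\sigma$ is
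\[
L_T(\sigma,p)=\sup\big(TV(p)-\E[\text{number of captures}]\big),
\]
where the supremum is over the hider's strategies. Logarithms are natural.

Suppose the searcher always plays vectors $x$ with positive entries. Given the past and the hider's current choice $i$, a find has probability $x_i$ and a capture has probability $p_ix_i$. So
\begin{equation}\label{count}
\E\sum_{\text{finds}}\frac1{x_i}=\E[\text{number of periods}],\qquad
\E\sum_{\text{finds}}p_i=\E[\text{number of captures}].
\end{equation}
In such sums $i$ is the location of the find and $x$ is the vector played in that period. These identities also hold for any subset of the periods, provided membership is decided before each period is played.

\section{Game Where the Searcher Only Counts His Finds}

The \emph{square root rule} keeps a weight $a_i$ for each location, initially $1/2$. In each period it plays the point $x$ that attains
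\[
\Phi(a)=\min_{x\in X}\sum_i\frac{a_i}{x_i}.
\]
This point is unique and has positive entries. After a find at location $i$ the rule replaces $a_i$ by
\[
a_i'=a_i+1+\frac1{4a_i}.
\]
No other weight changes, and nothing changes after a miss. The last term of the update is chosen so that $\sqrt{a_ia_i'}=a_i+\frac12$.

\begin{lemma}\label{step}
A find at location $i$ increases $\Phi$ by at least $1/x_i$.
\end{lemma}

\begin{proof}
Let $a'$ be the new weight vector and let $y\in X$ be positive. The first order condition at the minimizer $x$ is $\sum_ja_jy_j/x_j^2\le\sum_ja_j/x_j=\Phi(a)$. By the arithmetic-geometric mean inequality,
\[
\frac{a_j'}{y_j}\ge\frac{2\sqrt{a_ja_j'}}{x_j}-\frac{a_jy_j}{x_j^2}.
\]
Summing over $j$ gives $\sum_ja_j'/y_j\ge2\Phi(a)+1/x_i-\Phi(a)$.
\end{proof}

\begin{theorem}\label{rule}
For all search times, all $p\in(0,1]^n$ and all $T\ge1$, the loss of the square root rule is at most $(1+\frac14\log T)\sum_ip_i$.
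\end{theorem}

\begin{proof}
A weight equals $2$ after one find, so it is at least $j+1$ after $j\ge1$ finds. After $r\ge1$ finds it is therefore at most
\[
r+1+\frac14\sum_{j=2}^r\frac1j\le r+1+\frac14\log r .
\]
Let $a$ be the final weight vector. Lemma \ref{step} and the fact that $x^*\in X$ give
\begin{equation}\label{path}
V(p)\sum_{\text{finds}}\frac1{x_i}\le V(p)\Phi(a)\le\sum_ip_ia_i
\le\sum_{\text{finds}}p_i+\Big(1+\frac14\log T\Big)\sum_ip_i .
\end{equation}
Now take expectations and use (\ref{count}).
\end{proof}

Inequality (\ref{path}) holds along every play of the game, for all $p$ simultaneously. The search times entered only through $X$. The theorem therefore also holds for any other family of feasible sets that contains the singletons and is closed under subsets, for instance one limited by travel times.

\subsection{An example}

Alpern and Lee consider four locations, named by their search times $5,3,4,7$, with $k=7$. The maximal feasible sets are $\{5\}$, $\{3,4\}$ and $\{7\}$. The rule picks them with probabilities proportional to
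\[
\sqrt{a_5},\qquad\sqrt{a_3+a_4},\qquad\sqrt{a_7}.
\]
For their vector $p=(.1,.2,.15,.4)$ the value is $6/115$. Over $10{,}000$ periods an informed searcher can guarantee about $521.7$ expected captures. The rule guarantees more than $518.9$.

In the Gal--Casas game the rule is $x_i=\min(1,c\sqrt{a_i})$, with $c$ chosen so that $\sum x_i=k$. In general it requires a convex minimization over $X$, and we make no claim about the cost of computing it.

\subsection{Hunts that continue after an escape}

Suppose each period is a hunt of at most $m$ rounds. A miss or a capture ends the hunt. After an escape both players choose again, if a round remains. The hunt in the learning game of Alpern and Lee has $m=2$. For known $p$, backward induction gives the value $W_j$ of a hunt with $j$ rounds left:
\[
W_0=0,\qquad W_j=V(p+W_{j-1}q),\qquad\text{where }q=(q_1,\dots,q_n).
\]

\begin{corollary}
Let the searcher run $m$ separate copies of the square root rule, using copy $j$ whenever $j$ rounds are left. For every $p$ and every hider strategy, the expected number of captures in $T$ hunts is at least $TW_m-mn(1+\frac14\log T)$.
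\end{corollary}

\begin{proof}
Let copy $j$ be used in $T_j\le T$ rounds and make $N_j$ captures. Then $T_m=T$, and the number of escapes from copy $j$ is $T_{j-1}$ (this defines $T_0$). Apply (\ref{path}) to copy $j$ with $p+W_{j-1}q$ in place of $p$. Taking expectations gives
\[
W_j\,\E T_j\le\E N_j+W_{j-1}\,\E T_{j-1}+n\Big(1+\frac14\log T\Big).
\]
Add these inequalities for $j=1,\dots,m$.
\end{proof}

\subsection{Probability matching is necessary}

We return to hunts of one round. Any blind strategy that is safe for all $p$ must respond in one particular way to a hider with fixed habits.

\begin{proposition}
Let $\sigma_T$ be blind strategies with $L_T(\sigma_T,p)=o(T)$ for every $p$. Let the hider choose independently in each period from a distribution $h$ with positive entries. Then the vector of expected inspection frequencies converges to the maximizer of $\sum_ih_i\log x_i$ over $X$. If only one location can be searched per period, the limit is $h$.
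\end{proposition}

\begin{proof}
The expected frequencies lie in $X$ and do not depend on $p$. Any limit point $\bar x$ satisfies $\sum h_ip_i\bar x_i\ge V(p)$ for all $p$. Given a positive $y\in X$, put $c=\min_iy_i$ and $p_i=c/y_i$. Then $V(p)\ge c$, so $\sum h_i\bar x_i/y_i\ge1$.

Take $y=(1-\theta)\bar x+\theta w$ with $w\in X$ positive. Letting $\theta\to0$ shows that $\bar x$ has no zero entry. Differentiating at $\theta=0$ then gives $\sum h_i(w_i-\bar x_i)/\bar x_i\le0$. This is the first order condition for the maximum of the strictly concave function $\sum h_i\log x_i$.
\end{proof}

Alpern and Broom (2026) give a different reason for probability matching, based on competition between searchers.

\section{Game Where the Searcher Also Learns from Pursuits}

Write $\gamma_i=\frac12(\sqrt{q_i}-q_i)$, so that $\Gamma(p)=\sum\gamma_i$. Note that $\gamma_i\le p_i/4$ and $\gamma_i\le1/8$.

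\begin{theorem}\label{upper}
Fix the search times, $k$, and $\varepsilon\in(0,1)$. There are aware strategies $\sigma_T$, depending on $T$ and $\varepsilon$ but not on $p$, such that as $T\to\infty$,
\[
L_T(\sigma_T,p)\le\Big(\Gamma(p)+\frac14+o(1)\Big)\log T
\]
uniformly over $p\in[\varepsilon,1]^n$.
\end{theorem}

\subsection{The strategy}

The searcher keeps a pair $z=(x,v)$, where $x$ is the vector he plays and $v$ is a guess at the value. Let $Y$ be $1$ if a pursuit at $i$ succeeds and $0$ otherwise. At the correct pair $z^*=(x^*,V(p))$, the quantity $Yx_i-v$ has mean zero. So a find at $i$ tends to push $x_i$ up as before, and $Yx_i-v$ supplies a correction.

Fix $\eta\in(0,\frac12)$ and $\delta\in(0,\varepsilon/4)$. Put $M=\lceil\delta^{-2}\log T\rceil$, and for $y\in[\varepsilon,1]$ put
\[
u(y)=\max(\sqrt{1-y},\eta),\qquad\rho(y)=\frac1{u(y)}-1 .
\]
Both functions are positive and Lipschitz. For a differentiable convex function $\psi$ write
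\[
B_\psi(z',z)=\psi(z')-\psi(z)-\nabla\psi(z)\cdot(z'-z)\ge0 .
\]
The searcher also keeps a convex function $\Psi$, initially $0$, and a convex set $\Omega$, initially
\[
\{(x,v):x\in X,\ x_i\ge\varepsilon/n\text{ for all }i,\ \varepsilon/n\le v\le1\}.
\]
He starts at any $z\in\Omega$ and changes nothing after a miss. At the $r$th find at location $i$, with outcome $Y$, he does the following.

\begin{enumerate}
\item If $r=M+1$, he adds the constraint $(\hat p_i-\delta)x_i\le v$ to $\Omega$. Here $\hat p_i$ is the larger of $\varepsilon$ and the fraction of successes in the first $M$ pursuits at $i$.
\item If $r>M$, he sets $\beta=\rho(\hat p_i)/(x_iv^2)$ and defines the following functions of $z'=(x',v')$:
\[
\Lambda(z')=\hat p_ix_i'-v',\qquad\psi(z')=\frac1{x_i'}+\beta\Lambda(z')^2,
\]
\[
g(z')=-\frac{x_i'}{x_i^2}+\beta\,(Yx_i-v)\,\Lambda(z').
\]
If $r\le M$, he defines $\psi$ and $g$ with the $\beta$ terms omitted. In both cases $g$ is linear.
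\item He replaces $\Psi$ by $\Psi^+=\Psi+(1-\eta)\psi$. He replaces $z$ by a point $z^+$ that minimizes $g(z')+B_{\Psi^+}(z',z)$ over $z'\in\Omega$.
\end{enumerate}

The set $\Omega$ is never empty, since it contains the point with $v=1$ and all $x_i=\varepsilon/n$.

\subsection{Proof of Theorem \ref{upper}}

In this proof the positive constants $c,C$ and those in $O(\cdot)$ depend only on $n,\varepsilon,\eta$. We take $\delta$ small in terms of these, and then $T$ large. Write $V=V(p)$, and write $|z|_i^2=x_i^2+v^2$ for any vector $z=(x,v)$.

We may regard the outcomes at each location as an independent sequence, drawn in advance and revealed one at a time. By Hoeffding's inequality, the probability that $|\hat p_i-p_i|>\delta$ for some $i$ is at most $2nT^{-2}$. The periods after such an estimate has been determined thus add at most $2n/T$ to the loss, and we discard them. In all other periods $z^*\in\Omega$. By (\ref{count}), it remains to bound $V\,\E\sum_{\text{finds}}(1/x_i-1/x_i^*)$ over these periods.

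\medskip\noindent\emph{Step 1: the charge of a find.} Consider the $r$th find at $i$. The first order condition for $z^+$ gives
\begin{equation}\label{three}
g(z-z^*)\le B_{\Psi^+}(z^*,z)-B_{\Psi^+}(z^*,z^+)+S,
\end{equation}
where
\[
S=g(z-z^+)-B_{\Psi^+}(z^+,z).
\]
Direct calculation gives
\begin{equation}\label{breg}
B_\psi(z',z)=\frac{(x_i'-x_i)^2}{x_i^2x_i'}+\beta\Lambda(z'-z)^2 .
\end{equation}
For any two points of the initial set $\Omega$ this is at least $(x_i'-x_i)^2$. If $r>M$, it is also at least $c|z'-z|_i^2$.

Let $\E_Y$ denote the average over the current outcome. For $r>M$, the relation $p_ix_i^*=V$ gives $\E_Y(Yx_i-v)=\Lambda(z-z^*)+(p_i-\hat p_i)(x_i-x_i^*)$. It follows that
\[
\E_Y\,g(z-z^*)=\frac1{x_i}-\frac1{x_i^*}+B_\psi(z^*,z)+\beta(p_i-\hat p_i)(x_i-x_i^*)\Lambda(z-z^*).
\]
The last term is $O(\delta)|z-z^*|_i^2$. For $r\le M$ the identity holds without that term. Now substitute in (\ref{three}) and use $B_{\Psi^+}=B_\Psi+(1-\eta)B_\psi$. This leaves a spare term $\eta B_\psi(z^*,z)$, which absorbs the $O(\delta)$ term when $\delta$ is small. We obtain
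\[
\frac1{x_i}-\frac1{x_i^*}\le B_\Psi(z^*,z)-\E_YB_{\Psi^+}(z^*,z^+)
+\Big[\E_YS-c\,\mathbf 1_{r>M}\,|z-z^*|_i^2\Big].
\]
Call the bracket the \emph{charge} of the find. The other terms on the right telescope in expectation to at most zero, because $\Psi$ starts at $0$. So it suffices to bound $V$ times the total charge.

\medskip\noindent\emph{Step 2: finds that cost little.} If $r\le M$, then $|g(z-z^+)|\le C|x_i-x_i^+|$ and $B_{\Psi^+}(z^+,z)\ge\frac r2(x_i-x_i^+)^2$. Hence $S\le C/r$. If $r>M$, then
\begin{equation}\label{crude}
S\le C|z-z^+|_i-c(r-M)|z-z^+|_i^2 ,
\end{equation}
so $S\le C/(r-M)$. The finds with $r\le2M$ therefore have total charge $O(\log M)$, which is $o(\log T)$. A find with $r>2M$ and $|z-z^*|_i>\delta$ has charge at most $C/M-c\delta^2$, which is negative for large $T$.

\medskip\noindent\emph{Step 3: the remaining finds.} Call a find \emph{good} if $r>2M$ and $|z-z^*|_i\le\delta$. Fix a good find at $i$. Let $G_j$ be the number of good finds at $j$ so far, including this one. No constraint is added at this find, so $z\in\Omega$ and hence $S\ge0$. By (\ref{crude}), $|z-z^+|_i\le C/M\le\delta$.

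If $G_j>0$, both $z$ and $z^+$ satisfy the constraint added for $j$. Thus
\begin{equation}\label{cap}
x_j,\ x_j^+\le\frac{V+2\delta}{p_j-2\delta}=(1+O(\delta))\,x_j^* .
\end{equation}
Put $u_j=u(p_j)$, $\rho_j=\rho(p_j)$ and $w_j=p_j(1-u_j)$, and note that $c\le w_j\le1$. Measure the step from $z^+$ to $z$ by
\[
e_j=\frac{x_j-x_j^+}{x_j^*},\qquad\nu=\frac{v-v^+}V,\qquad\tilde e_j=e_j-(1-u_j)\nu .
\]
Each good find at $j$ had $\beta=(1+O(\delta))\rho_j/(x_j^*V^2)$. By (\ref{breg}) and (\ref{cap}), the function $\psi$ defined at that find satisfies
\begin{align*}
VB_\psi(z^+,z)&\ge(1-O(\delta))\,p_j\big[e_j^2+\rho_j(e_j-\nu)^2\big]\\
&=(1-O(\delta))\Big[\frac{p_j}{u_j}\tilde e_j^2+w_j\nu^2\Big].
\end{align*}
The error from replacing $\hat p_j$ by $p_j$ is absorbed here because the quadratic form is uniformly positive definite. Adding over the good finds and dropping nonnegative terms gives
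\[
VB_{\Psi^+}(z^+,z)\ge(1-\eta)(1-O(\delta))\Big[\frac{G_ip_i}{u_i}\tilde e_i^2+\nu^2\sum_jG_jw_j\Big].
\]

Let $\zeta=Y/p_i-1$, which has mean $0$ and variance $q_i/p_i$. Up to an error $O(\delta)(|\tilde e_i|+|\nu|)$, the quantity $Vg(z-z^+)$ equals
\[
p_i\big[-e_i+\rho_i\zeta(e_i-\nu)\big]=p_i(\rho_i\zeta-1)\tilde e_i-w_i(\zeta+1)\nu .
\]
We bound $VS$ by maximizing separately over $\tilde e_i$ and $\nu$, and then average over $Y$. The result is
\[
V\,\E_YS\le\frac{1+O(\delta)}{4(1-\eta)}
\left[\frac{u_i(p_i+\rho_i^2q_i)}{G_i}+\frac{w_i^2/p_i}{\sum_jG_jw_j}\right].
\]
If $u_i=\sqrt{q_i}$, the first numerator is $2u_i(1-u_i)=4\gamma_i$. Otherwise $u_i=\eta>\sqrt{q_i}$, and it is at most $2\eta$. The second numerator is at most $w_i$.

Over the good finds at $i$, the terms $1/G_i$ sum to at most $1+\log T$. Over all good finds, the terms $w_i/\sum_jG_jw_j$ sum to at most $C+\log T$, since each numerator is the latest increment of its denominator. Altogether
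\[
L_T\le\frac{1+O(\delta)}{1-\eta}\Big(\Gamma(p)+\frac{n\eta}2+\frac14\Big)\log T+o(\log T),
\]
uniformly in $p$. Choosing first $\eta$ and then $\delta$ small makes the coefficient uniformly as close as we wish to $\Gamma(p)+\frac14$. Letting them decrease slowly enough with $T$ proves the theorem.\ \rule{0.5em}{0.5em}

\section{What an Informed Hider Can Gain}

We now show that neither coefficient can be substantially improved. The hider shifts toward the locations that the searcher is neglecting. A larger shift gains more at once but reveals $p$ faster. The two coefficients come from the best balance of these effects.

\begin{theorem}\label{lower}
Let $p^0$ be regular. Choose $\alpha>0$ such that $p_i^0\ge\alpha$ and $x_i^*(p^0)\le1-\alpha$ for all $i$. In the aware case require also $p_i^0\le1-\alpha$. There is a constant $C_\alpha$, depending only on $\alpha$, such that for every neighborhood $U$ of $p^0$ and all search strategies $\sigma_T$,
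\[
\liminf_{T\to\infty}\ \sup_{p\in U}\frac{L_T(\sigma_T,p)}{\log T}\ge
\begin{cases}\frac14\sum_ip_i^0-C_\alpha&\text{if the }\sigma_T\text{ are blind},\\[2pt]
\Gamma(p^0)-C_\alpha&\text{if the }\sigma_T\text{ are aware}.\end{cases}
\]
In both cases the left side is strictly positive.
\end{theorem}

A suitable $\alpha$ always exists. Indeed, if $x_i^*=1$ then hiding at $i$ is optimal, which regularity excludes.

We use the van Trees inequality in the following form. Let $\theta$ have independent coordinates. Suppose each has a continuously differentiable density on a compact interval, vanishing at the endpoints, with finite Fisher information $I_0$. Let an observation take finitely many values, with positive probabilities that are smooth in $\theta$, and let $J_i(\theta)$ be its Fisher information about $\theta_i$. Then for every smooth function $\phi$ and every estimator $\hat\phi$,
\begin{equation}\label{vt}
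\E(\hat\phi-\phi(\theta))^2\ge\frac{(\E\,\partial_i\phi)^2}{\E J_i+I_0}.
\end{equation}
This follows from integration by parts in $\theta_i$ and the Cauchy--Schwarz inequality.

\medskip
\begin{proof}[Proof of Theorem \ref{lower}]
Constants in $O(\cdot)$ depend only on $\alpha$. The letter $K$ denotes constants that may also depend on the game, $p^0$ and the number $\delta$ below, but not on $T$ or $\sigma_T$. A superscript $0$ denotes a value at $p^0$.

Near $p^0$ we have $1/V(p)=\sum f_j/p_j$ for a fixed positive $f\in\mathcal F$. Put $h_j^*=f_jx_j^*$. Define
\[
(\mu_j,\kappa_j)=
\begin{cases}(1,\,0)&\text{in the blind case},\\
\big((q_j^0)^{-1/2},\ p_j^0/q_j^0\big)&\text{in the aware case}.\end{cases}
\]
Take $\delta$ small. Draw the numbers $\theta_j=\log p_j$ independently, with densities $\delta^{-1}\cos^2(\pi(\theta_j-\theta_j^0)/(2\delta))$ on $|\theta_j-\theta_j^0|\le\delta$. Then $p\in U$ and $I_0=\pi^2/\delta^2$. Monotonicity and homogeneity of $V$ give $|\log(x_j^*/x_j^0)|\le2\delta$.

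\medskip\noindent\emph{Step 1: the hider's strategy.} By Kuhn's theorem we may assume that the searcher draws each set from a distribution determined by his record so far. The hider can therefore compute the current vector $x$. Let $\xi_j$ be the point of $[x_j^0e^{-3\delta},x_j^0e^{3\delta}]$ nearest to $x_j$, and put $D_j=\log(x_j^*/\xi_j)$. Then $|D_j|\le5\delta$, and $|D_j|\ge\delta$ whenever $\xi_j\ne x_j$. The hider uses the distribution
\[
h_j=\frac{h_j^*e^{\mu_jD_j}}Z,\qquad Z=\sum_lh_l^*e^{\mu_lD_l}.
\]
The expected loss in this period is
\[
V(p)-\sum_jh_jp_jx_j=\frac{V(p)}Z\sum_jh_j^*e^{\mu_jD_j}\Big(1-\frac{x_j}{x_j^*}\Big).
\]
We have $\sum_jh_j^*(1-x_j/x_j^*)=1-f\cdot x\ge0$, and $\xi_j$ lies between $x_j$ and $x_j^*$. So this loss is at least
\begin{equation}\label{daily}
\frac{V(p)}Z\sum_jh_j^*(e^{\mu_jD_j}-1)(1-e^{-D_j})\ge(1-O(\delta))\,V^0\sum_jh_j^0\mu_jD_j^2 .
\end{equation}
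Let $\bar L$ be the total expected loss, averaged over $p$. It is at most $\sup_{p\in U}L_T(\sigma_T,p)$. We need only consider those $T$ for which $\bar L\le n\log T$. For such $T$, (\ref{daily}) shows that the expected number of periods with $x\ne\xi$ is at most $K\log T$.

\medskip\noindent\emph{Step 2: the information revealed.} Fix the searcher's past record, which fixes $\xi$. Since $\partial_i\log V=h_i^*$, we have $\partial_i\log x_j^*=h_i^*-\mathbf 1_{j=i}$. Now $h_j$ is proportional to $f_j(x_j^*)^{1+\mu_j}\xi_j^{-\mu_j}$. Hence
\[
b_j:=\partial_i\log h_j=-(1+\mu_i)\mathbf 1_{j=i}+O(h_i^0).
\]
Given the record, the law of the inspected set $A$ does not depend on $\theta$. Given $A$, the searcher finds the hider at $j\in A$ with probability $h_j$, and misses with probability $1-h(A)$. The information about $\theta_i$ in this observation is
\[
\sum_{j\in A}h_jb_j^2+\frac{\big(\sum_{j\in A}h_jb_j\big)^2}{1-h(A)}.
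\]
In the aware case the pursuit adds $\mathbf 1_{i\in A}h_ip_i/q_i$.

Since $\sum_{j\in A}f_j\le1$, we have $h(A)\le(1+O(\delta))\max_jx_j^0$. This is at most $1-\alpha/2$ for small $\delta$. It is also $O(x_i^0)$, because $x_j^0/x_i^0\le1/\alpha$. The information in the period is therefore at most
\[
\mathbf 1_{i\in A}\,h_i^0\big[(1+\mu_i)^2+\kappa_i+O(\delta+h_i^0)\big]+O\big((h_i^0)^2x_i^0\big).
\]
This is always $O(1)$. When $x=\xi$, its average over $A$ is at most
\[
I_i=h_i^0x_i^0\big[(1+\mu_i)^2+\kappa_i\big]\big(1+C(\delta+h_i^0)\big),
\]
where $C$ depends only on $\alpha$. By the chain rule for Fisher information, the record before period $s$ has $\E J_i\le sI_i+K\log T$.

\medskip\noindent\emph{Step 3: the balance.} In period $s$, regard $\log\xi_i$ as an estimator of $\log x_i^*$. Inequality (\ref{vt}) gives
\[
\E D_i^2\ge\frac{(1-\E h_i^*)^2}{sI_i+K\log T+I_0}.
\]
The sum of the right side over $s\le T$ is $(1+o(1))(1-\E h_i^*)^2(\log T)/I_i$. Substitute this in (\ref{daily}), use $V^0/x_i^0=p_i^0$, and let $T\to\infty$ and then $\delta\to0$. The lower limit in the theorem is at least
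\[
\sum_i\frac{p_i^0\mu_i}{(1+\mu_i)^2+\kappa_i}\cdot\frac{(1-h_i^0)^2}{1+Ch_i^0},
\]
which is positive. The first factor equals $p_i^0/4$ in the blind case and $\frac12(\sqrt{q_i^0}-q_i^0)$ in the aware case, so it is at most $1/4$. The second factor is at least $1-(C+2)h_i^0$. Since $\sum h_i^0=1$, we may take $C_\alpha=(C+2)/4$.
\end{proof}

\subsection{The game with $t_i$ constant}

\begin{corollary}
Let $t_i=1$ for all $i$, let $k\le n/2$ be a positive integer, and let $0<\varepsilon\le\frac12$. Put $L_T^*=\inf_\sigma\sup_{p\in[\varepsilon,1]^n}L_T(\sigma,p)$. There is an absolute constant $C$ such that all limit points of $L_T^*/\log T$ lie in
\[
\Big[\frac n4-C,\ \frac n4\Big]\ \text{ for blind }\sigma,\qquad
\Big[\frac n8-C,\ \frac n8+\frac14\Big]\ \text{ for aware }\sigma.
\]
\end{corollary}

\begin{proof}
The upper bounds follow from Theorems \ref{rule} and \ref{upper}. A vector $p^0\in(0,1)^n$ with equal entries is regular and has $x_i^*=k/n\le\frac12$. Apply Theorem \ref{lower} with $\alpha=\frac14$, taking $p_i^0=1-1/(2n)$ in the blind case and $p_i^0=\frac34$ in the aware case.
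\end{proof}

\section{Game Where the Hider Must Learn}

Now let the searcher know $p$ while the hider does not. The hider sees every inspected set. We again call it aware or blind according to whether it may use the outcomes of the pursuits. Its loss is the expected number of captures minus $TV(p)$, maximized over search strategies.

\begin{proposition}\label{prey}
Let $U$ be a neighborhood of a critical vector $p^0$. There is $c>0$ such that, for all large $T$, every aware hider loses at least $c\sqrt T$ for some $p\in U$, and every blind hider loses at least $cT$ for some $p\in U$.
\end{proposition}

\begin{proof}
Let $f\ne f'$ attain the maximum in (\ref{facets}) at $p^0$. The smooth functions $1/\sum(f_i/p_i)$ and $1/\sum(f_i'/p_i)$ are upper bounds for $V$. They equal $V$ at $p^0$ and have different gradients there. Hence there are a direction $d$ and a constant $c_1>0$ such that the vectors $p^\pm=p^0\pm\theta d$ satisfy
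\[
V(p^+)+V(p^-)\le2V(p^0)-c_1\theta
\]
for small $\theta>0$.

Let the searcher always play $x^0=x^*(p^0)$. Under $p^\pm$, a hider at $i$ is captured with probability $V(p^0)\pm\theta d_ix_i^0$. Let $\tau$ be the total variation distance between the two laws of the hider's sequence of choices. The two losses sum to at least $T\theta(c_1-c_2\tau)$ for a constant $c_2$.

For a blind hider $\tau=0$, and we take $\theta$ fixed. For an aware hider each pursuit contributes relative entropy $O(\theta^2)$, so $\tau=O(\theta\sqrt T)$ by Pinsker's inequality. We then take $\theta$ to be a small multiple of $1/\sqrt T$.
\end{proof}

Critical vectors exist whenever two locations can be searched together. In that case $X$ is not a simplex, so $\mathcal F$ has at least two members. Each is the only maximizer in (\ref{facets}) for some $p\in(0,1)^n$, and a segment joining two such vectors contains a tie. In the Gal--Casas game with $1<k<n$, ties occur at the threshold between hiding randomly and hiding at the best location.

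The order $\sqrt T$ can be attained by an aware hider. The Exp3 algorithm of Auer, Cesa-Bianchi, Freund and Schapire (2002) exceeds the expected cost of each fixed action by at most $O(\sqrt{nT\log n})$. Averaging over an optimal hiding distribution gives the same bound on the loss.

\section{Summary}

Alpern and Lee asked how search and pursuit changes when search times differ and when capture probabilities must be learned. We have shown that over many hunts, with any search times, a predator loses very little by not knowing these probabilities. It is enough to count where the prey has been found. If the prey exploits a neglected location, it is found there more often and the neglect is corrected. The loss is at most logarithmic for every capture vector. Near regular vectors we have determined its coefficient up to a bounded error, both with and without the use of pursuit outcomes. Near critical vectors an uninformed prey pays far more.

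Several questions remain. Our lower bound lets the hider see the searcher's past inspections, and a less observant hider may gain less. We have not found the bounded term in the coefficients, which matters when $n$ is small, nor the sharp coefficient at vectors that are not regular. The loss of an uninformed hider near a regular vector is also left open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alpern, S., Broom, M. (2026). Competitive search with a faulty satnav (GPS): when probability matching is rational. arXiv:2605.19440.

Alpern, S., Gal, S., Lee, V., Casas, J. (2019). A stochastic game model of searching predators and hiding prey. \emph{J. R. Soc. Interface} 16.

Alpern, S., Lee, V. (2018). A normal form game model of search and pursuit. arXiv preprint.

Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R. (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.} 32.

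Aumann, R., Maschler, M. (1995). \emph{Repeated Games with Incomplete Information}. MIT Press.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6.

Borsos, Z., Krause, A., Levy, K. (2018). Online variance reduction for stochastic optimization. arXiv:1802.04715.

Gal, S., Alpern, S., Casas, J. (2015). Prey should hide more randomly when a predator attacks more persistently. \emph{J. R. Soc. Interface} 12.

Gal, S., Casas, J. (2014). Succession of hide-seek and pursuit-evasion at heterogeneous locations. \emph{J. R. Soc. Interface} 11.

Gill, R., Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

Hazan, E., Agarwal, A., Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning} 69.

Hellerstein, L., Lidbetter, T., Pirutinsky, D. (2019). Solving zero-sum games using best-response oracles with applications to search games. \emph{Operations Research} 67.

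Maiti, A., Jamieson, K., Ratliff, L. (2023). On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. arXiv:2306.13233, revised version.

O'Donoghue, B., Lattimore, T., Osband, I. (2021). Matrix games with bandit feedback. \emph{Proc. UAI}; arXiv:2006.05145.

Zamir, S. (1972). On the relation between finitely and infinitely repeated games with incomplete information. \emph{Int. J. Game Theory} 1.

Zhang, Y. (2026). Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812.

\endgroup
\end{document}
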